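\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools,booktabs,enumitem}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\tB}{\widetilde{B}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\ind}{ind}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\cond}{cond}
\DeclareMathOperator{\spn}{span}

\title{\textbf{The dimension-free order of complexity of inverse-free iterative methods for approximating the Drazin inverse}}
\author{Claude}
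\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Iterations of Newton--Schulz type approximate the inverse or the Moore--Penrose inverse of a matrix with condition number $\kappa$, to relative error $\eps$, using $O(\log\kappa+\log\log(1/\eps))$ matrix products. For the Drazin inverse, the classical bound that is valid for every spectrum also grows linearly with the index. We prove that this growth cannot be removed. For matrices of unrestricted size with $\|A\|\le1$, $\|A^D\|\le\kappa$ and index at most $k$, where $\kappa\ge2$ and $\eps\le10^{-3}$, the worst-case number of matrix products in exact arithmetic is
\[
\Theta\big((k+1)\log\kappa+\log\log(1/\eps)\big).
\]
The lower bound covers every scheme built from $I$ and $A$ by products, adjoints and linear combinations, whatever its order of convergence, its memory or its adaptively chosen coefficients. It comes from an explicit family of matrices, of size exponential in $k\log\kappa$, whose Moore--Penrose inverses remain cheap to approximate. For the same class, approximating $A^Db$ takes $\kappa^{\Theta(k+1)}\log(1/\eps)$ matrix-vector products with $A$ and $A^*$, even for randomized algorithms. In contrast, a number of matrix products logarithmic in the index suffices when $AA^D$ is Hermitian.
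\end{abstract}

\section{Introduction}\label{sec:introduction}

The Drazin inverse describes the solutions of singular differential and difference equations and the long-term behavior of Markov chains \cite{BenIsrael_2003,Campbell_1979}. Many of the methods proposed for approximating it are \emph{inverse-free}: they use only matrix products and linear combinations, and their cost is measured by the number of products. The main aim in designing such methods is to reduce this number. We determine, up to a constant factor, how far it can be reduced when the size of the matrix is not restricted.

The basic inverse-free method is the iteration of Schulz \cite{Schulz_1933},
\begin{equation}\label{eq:NS}
X_{n+1}=X_n(2I-AX_n),\qquad n\ge0.
\end{equation}
In 1966, Ben-Israel and Cohen \cite{BenIsrael_1966} analyzed its convergence to the Moore--Penrose inverse $A^\dagger$ from a multiple of $A^*$. If $\|A\|\le1$ and $\|A^\dagger\|\le\kappa$, it reaches relative error $\eps$ after
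\begin{equation}\label{eq:MPcost}
O\big(\log\kappa+\log\log(1/\eps)\big)
\end{equation}
products, regardless of the size of $A$; see also \cite{Soderstrom_1974,Pan_1991}.

Versions for the Drazin inverse were studied by Wei and Wu for real spectra \cite{Wei_2000} and by Li and Wei for complex spectra \cite{Li_2004}. For an arbitrary matrix of index at most $k$, the classical representation
\begin{equation}\label{eq:Cline}
A^D=A^k(A^{2k+1})^\dagger A^k
\end{equation}
(see \cite{Cline_1968,Campbell_1979}) reduces the problem to a Moore--Penrose inverse. However, the reduction raises the condition number to the power $2k+1$, so the first term in \eqref{eq:MPcost} is multiplied by the index.

Later work has concentrated on the iteration itself. It includes a ninth-order method for the Drazin inverse \cite{Soleymani_2013}, economical factorizations of hyperpower methods \cite{Pan_2016,Sao_2026}, and coefficients that are recomputed at every step \cite{Krstic_2026,Cordero_2026a}. In 2026, Cordero, Rani and Torregrosa \cite{Cordero_2026} derived from Heun's method a family $BR(\beta)$ of the form $X_{n+1}=X_n\psi_\beta(AX_n)$, where $\psi_\beta$ is a polynomial. Its residual $E_n=I-AX_n$ satisfies $E_{n+1}=\chi_\beta(E_n)$, with
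\begin{equation}\label{eq:BR}
\chi_\beta(x)=\frac{16\beta-25}{27}x^4+\frac{10}{27}x^5+\frac{86-32\beta}{81}x^6+\frac{320-128\beta}{729}x^7+\frac{40-16\beta}{729}x^8 .
\end{equation}
They obtain the same order of convergence for the standard, the Moore--Penrose and the Drazin inverse. In the last case they start from $X_0=\alpha A^l$, and their argument assumes that $I-AX_0$ is a strict contraction on the range of $A^k$. This restricts the matrix: for $A=\diag(1,\mathrm i,0)$ and $l=1$, no $\alpha$ satisfies it.

It is therefore natural to ask whether a better initial approximation, weight function or acceleration can make the Drazin inverse of every matrix as cheap as the other two inverses. The answer is not evident, since $A^k$ costs only $O(\log k)$ products, and for some large classes of matrices the whole dependence on the index is logarithmic (see Section~\ref{sec:easy}). Moreover, if a single inversion is allowed, then $O(\log k)$ products give any accuracy, because $A^D=\lim_{\tau\to0}(A^{k+1}+\tau I)^{-1}A^k$ \cite{Meyer_1974}.

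The same question arises for Krylov methods that approximate $A^Db$, such as those of \cite{Climent_1997,Sidi_2001,Greenbaum_2018}. For non-singular systems, Derezi\'nski, Epperly and Meyer \cite{Derezinski_2026} proved in 2026 that randomized algorithms need $\Omega(\kappa\log(1/\eps))$ matrix-vector products with $A$ and its transpose; see also \cite{Shamir_2026,Chen_2026}. We are not aware of an earlier lower bound for the Drazin inverse, with adjoints allowed, that is linear in the index for matrix products or exponential in the index for matrix-vector products.

We prove both bounds. Consider the matrices of all sizes with $\|A\|\le1$, $\|A^D\|\le\kappa$ and index at most $k$, where $\kappa\ge2$, and let $\eps\le10^{-3}$. In the worst case, every inverse-free scheme needs
\[
\frac{k+1}{100}\log_2\kappa+\log_2\log(1/\eps)-O(1)
\]
matrix products (Theorem~\ref{theo:products}), and every randomized algorithm for $A^Db$ needs $\Omega(\kappa^{(k+1)/100}\log(1/\eps))$ matrix-vector products (Theorem~\ref{theo:matvec}). The upper bounds that follow from \eqref{eq:Cline} have the same form. Consequently, \eqref{eq:NS} and $BR(\beta)$ with $\beta\in[\frac{25}{16},\frac52]$ are optimal up to a constant factor, once they are started from $A^k(A^{2k+1})^*A^k$.

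The new ingredient is the family of matrices in Theorem~\ref{theo:hard}, whose size is exponential in $k\log\kappa$. The other tools are known. They are the slow propagation of information through a banded matrix \cite{Nemirovsky_1983,Demko_1984}, the factorization into three block shears used in Whitehead's lemma \cite{Milnor_1971}, and the use of a random rotation to reduce adaptive algorithms to block Krylov methods \cite{Chewi_2024,Derezinski_2026}.

\section{Preliminaries on inverse-free schemes and banded matrices}\label{sec:preliminaries}

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $\cond(T)=\|T\|\,\|T^{-1}\|$, and $\log$ is the natural logarithm. The range and the null space are denoted by $\cR$ and $\cN$. A projector is an idempotent matrix, not necessarily Hermitian. Arithmetic is exact.

\begin{definition}[Drazin inverse]
The index $\ind(A)$ of a square matrix $A$ is the least $k\ge0$ with $\cN(A^{k})=\cN(A^{k+1})$. For $k\ge\ind(A)$, the equations
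\[
A^{k+1}X=A^k,\qquad XAX=X,\qquad AX=XA
\]
have exactly one solution $X=A^D$, called the Drazin inverse.
\end{definition}

The following description is immediate from these equations. Suppose that a projector $\Pi$ commutes with $A$, that the restriction $A_c$ of $A$ to $\cR(\Pi)$ is invertible, and that $A^k$ vanishes on $\cN(\Pi)$. Then
\begin{equation}\label{eq:core}
\ind(A)\le k,\qquad A^D=A_c^{-1}\Pi,\qquad AA^D=\Pi .
\end{equation}

\begin{definition}[The class $\cA(k,\kappa)$]
For an integer $k\ge0$ and a real number $\kappa\ge2$, let $\cA(k,\kappa)$ be the set of complex square matrices, of any size, such that
\[
\|A\|\le1,\qquad \|A^D\|\le\kappa,\qquad \ind(A)\le k .
\]
A matrix $X$ is an \emph{$\eps$-approximation} of $A^D$ if $\|X-A^D\|\le\eps\|A^D\|$.
\end{definition}

\begin{definition}[Inverse-free scheme]\label{def:scheme}
An inverse-free scheme starts from $I$ and $A$. At no cost, it may form linear combinations and adjoints of matrices that are already available. At unit cost, it may multiply two of them. The scalar coefficients, the sequence of operations and the stopping time may depend on $A$ in an arbitrary way.
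\end{definition}

This definition includes methods of any order, methods with memory, and methods whose coefficients are computed from norms, traces or eigenvalues. The initial approximation is computed as part of the scheme.

\begin{definition}[Bandwidth]
Let $f_a$, $a\in\mathbb Z/\ell\mathbb Z$, be the standard basis of $\C^\ell$, and let $S$ be the cyclic shift $Sf_a=f_{a+1}$. We regard a matrix on $\C^\ell\otimes\C^h$ as an $\ell\times\ell$ array of $h\times h$ blocks. It has \emph{bandwidth} at most $w$ if its block $(a,a')$ vanishes whenever the cyclic distance between $a$ and $a'$ exceeds $w$. Two vectors are \emph{$d$-separated} if every nonzero block of one is at cyclic distance at least $d$ from every nonzero block of the other.
\end{definition}

Direct sums are always taken in the second tensor factor, so they do not increase the bandwidth. Neither do adjoints or linear combinations. The bandwidth of a product is at most the sum of the bandwidths of its factors. Finally,
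\begin{equation}\label{eq:separated}
u^*Xv=0\quad\text{if $u,v$ are $d$-separated and $X$ has bandwidth less than $d$.}
\end{equation}

The rest of the paper is organized as follows. Section~\ref{sec:family} constructs matrices of bandwidth one whose Drazin inverses are large very far from the diagonal. Section~\ref{sec:cost} deduces the bounds for matrix products and for matrix-vector products. Section~\ref{sec:easy} describes two classes in which the index is cheap and compares them with the general case.

\section{Proposed family of test matrices}\label{sec:family}

Fix $\kappa\ge2$ and integers $s\ge2$ and $\ell\ge3$, and put
\begin{equation}\label{eq:parameters}
\mu=\frac{\kappa}{1.01},\qquad M=2^s,\qquad \Lambda=16M,\qquad \omega=8\Lambda,\qquad \delta=\omega^{-4}.
\end{equation}
Let $r$ be a positive integer such that
\begin{equation}\label{eq:r}
\omega\le\mu^r .
\end{equation}
We will obtain a matrix of index $O(r)$ whose Drazin inverse does not decay before distance $M$ from the diagonal.

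The idea is the following. To a weighted shift $B$ we attach an upper and a lower triangular projector, both containing a resolvent of $B$. A matrix of bandwidth one converts one into the other, but it is badly conditioned. Two opposite conversions, carried out together, can be split into $O(r)$ well-conditioned steps. This remains true when the two shifts differ by $\delta$, and such a difference is enough to join the Jordan chains of $B$ in pairs. Thus $s$ levels produce a chain of length $M$. All the levels work simultaneously, so their number does not affect the index.

\subsection{Projectors associated with a weighted shift}

Let $e_1,\dots,e_M$ be the standard basis of $\C^M$, with $e_{M+1}=e_1$. We call $B$ an \emph{admissible shift} if $Be_i=w_ie_{i+1}$, where $0\le w_i\le1$ and $w_1\cdots w_M\le\frac12$. On $\C^\ell\otimes\C^M$, define
\[
P_B=\Lambda\,(S^{-1}\otimes I-I\otimes B),\qquad F_B=P_B^{-1}.
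\]
A \emph{cell} is the direct sum of two copies of $\C^\ell\otimes\C^M$. On a cell, define
\[
U(B)=\begin{pmatrix}I&F_B\\0&0\end{pmatrix},\quad
L(B)=\begin{pmatrix}I&0\\F_B&0\end{pmatrix},\quad
J=\begin{pmatrix}I&0\\0&0\end{pmatrix},\quad
C_B=\begin{pmatrix}P_B&I\\I&0\end{pmatrix}.
\]

\begin{lemma}\label{lemma:basic}
Let $B$ be an admissible shift. Then $P_B$ is invertible, and
\begin{equation}\label{eq:F}
F_B=\frac1\Lambda\sum_{m\ge0}S^{m+1}\otimes B^m,\qquad \|F_B\|\le\frac18 .
\end{equation}
The matrices $U(B)$, $L(B)$ and $J$ are projectors of the same rank and of norm at most $1+\frac1{128}$. Both $C_B$ and $C_B^{-1}$ have bandwidth one and norm at most $2\Lambda+1$. Moreover,
\begin{equation}\label{eq:convert}
C_B\,U(B)=L(B)\,C_B .
\end{equation}
\end{lemma}

\begin{proof}
Since $\|B\|\le1$ and $B^M=w_1\cdots w_MI$, we have $\sum_{m\ge0}\|B^m\|\le2M$. The Neumann series then gives \eqref{eq:F}. The three matrices are idempotent, their rank is $\ell M$, and their norms are at most $(1+\frac1{64})^{1/2}$. Finally, $\|P_B\|\le2\Lambda$ and
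\[
C_B^{-1}=\begin{pmatrix}0&I\\I&-P_B\end{pmatrix},\qquad
C_BU(B)=\begin{pmatrix}P_B&I\\I&F_B\end{pmatrix}=L(B)C_B . \qedhere
\]
\end{proof}

\subsection{Chains of well-conditioned steps}

\begin{definition}[Step and chain]\label{def:step}
Let $\Pi$ and $\Pi'$ be projectors on the same space, of equal rank and of norm at most $1.01$. A real matrix $T$ of bandwidth at most one is a \emph{step} from $\Pi$ to $\Pi'$ if
\begin{enumerate}[label=(\roman*),nosep]
\item $T\Pi=\Pi'T$;
\item the nonzero singular values of $T$ lie in $[1/\mu,1]$;
\item $\|Tx\|\ge\|x\|/\mu$ for all $x\in\cR(\Pi)$.
\end{enumerate}
A \emph{chain} of length $p$ from $\Pi_0$ to $\Pi_p$ is a sequence of steps $T_m$ from $\Pi_{m-1}$ to $\Pi_m$, $1\le m\le p$. Its \emph{product} is $T_p\cdots T_1$.
\end{definition}

No bandwidth condition is imposed on the projectors. The identity is a step from $\Pi$ to $\Pi$, and a direct sum of steps is a step. Furthermore, suppose that $T$ is real and invertible, with bandwidth at most one and $\cond(T)\le\mu$. Then $T/\|T\|$ is a step from $\Pi$ to $T\Pi T^{-1}$, provided that both projectors have norm at most $1.01$. Note that $\mu>1.98$.

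The following result carries out two opposite conversions at once.

\begin{lemma}[Exchange]\label{lemma:exchange}
Let $B$ and $\tB$ be admissible shifts with $\|\tB-B\|\le\delta$. On the sum of two cells, there is a chain of $6r+4$ invertible steps from $L(B)\oplus U(\tB)$ to $U(B)\oplus L(\tB)$. Its product is a positive multiple of $(-C_B^{-1})\oplus C_{\tB}$.
\end{lemma}

\begin{proof}
Write $C=C_B$. Using blocks of the size of a cell, define
\[
E_+=\begin{pmatrix}I&C\\0&I\end{pmatrix},\qquad
E_-=\begin{pmatrix}I&0\\-C^{-1}&I\end{pmatrix},\qquad
D=\begin{pmatrix}\omega I&0\\0&I\end{pmatrix}.
\]
By \eqref{eq:convert}, the matrices $E_\pm$ and all real powers of $D$ commute with $L(B)\oplus U(B)$. Direct multiplication gives
\[
E_-E_+=\begin{pmatrix}I&C\\-C^{-1}&0\end{pmatrix}=\begin{pmatrix}0&-C\\C^{-1}&I\end{pmatrix}^{-1},\qquad
\Sigma:=E_+E_-E_+=\begin{pmatrix}0&C\\-C^{-1}&0\end{pmatrix}=-\Sigma^{-1}.
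\]
Therefore,
\begin{equation}\label{eq:condE}
\cond(E)\le(2\Lambda+2)^2\le\omega^2\qquad\text{for }E\in\{I,\;E_+,\;E_-E_+,\;\Sigma\}.
\end{equation}

The matrices $\widehat E_+=D^{-1}E_+D$ and $\widehat E_-=DE_-D^{-1}$ are obtained from $E_+$ and $E_-$ by dividing the off-diagonal block by $\omega$. That block then has norm at most $\frac13$, so $\cond(\widehat E_\pm)\le\frac{16}9<\mu$. We have
\begin{equation}\label{eq:factorization}
\Sigma=D\,\widehat E_+\,D^{-2}\,\widehat E_-\,D^{2}\,\widehat E_+\,D^{-1}.
\end{equation}
Split each of the six factors $D^{\pm1}$ into $r$ factors $D^{\pm1/r}$. By \eqref{eq:r}, this writes $\Sigma$ as a product of $6r+3$ real matrices, each with bandwidth at most one and condition number at most $\mu$.

Next, we bound the intermediate projectors. Every partial product of these factors, taken from the right, has the form $H=D^\theta E$, with $|\theta|\le1$ and $E$ as in \eqref{eq:condE}. Hence $H$ commutes with $L(B)\oplus U(B)$, and $\cond(H)\le\omega^3$. The resolvent identity gives
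\[
\|U(\tB)-U(B)\|=\|F_{\tB}(P_B-P_{\tB})F_B\|\le\frac{\Lambda\delta}{64}=\frac{1}{512\,\omega^3}.
\]
Consequently,
\[
\big\|H\big(L(B)\oplus U(\tB)\big)H^{-1}\big\|
\le\|L(B)\oplus U(B)\|+\frac{\cond(H)}{512\,\omega^3}
\le1+\frac1{128}+\frac1{512}<1.01 .
\]
Thus the $6r+3$ factors, each divided by its norm, form a chain that starts at $L(B)\oplus U(\tB)$.

As the last factor, take
\[
T=\begin{pmatrix}0&I\\C_{\tB}C^{-1}&0\end{pmatrix},
\qquad\text{where, within a cell,}\qquad
C_{\tB}C^{-1}=\begin{pmatrix}I&P_{\tB}-P_B\\0&I\end{pmatrix}.
\]
It has bandwidth zero, and $\cond(T)\le(1+\Lambda\delta)^2<\mu$. Moreover, $T\Sigma=(-C^{-1})\oplus C_{\tB}$. By \eqref{eq:convert}, this matrix conjugates $L(B)\oplus U(\tB)$ into $U(B)\oplus L(\tB)$, whose norm is less than $1.01$.
\end{proof}

\subsection{Particular choice of the shifts}

For $1\le i\le M$, let $2^{\nu(i)}$ be the largest power of two that divides $i$. We define admissible shifts $B_j$, $0\le j\le s$, and $\tB_j$, $1\le j\le s+1$, by their weights:
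\[
B_j:\quad w_i=\begin{cases}1,&\nu(i)<j,\\0,&\nu(i)\ge j,\end{cases}
\qquad\qquad
\tB_j:\quad w_i=\begin{cases}1,&\nu(i)<j-1,\\ \delta,&\nu(i)=j-1,\\0,&\nu(i)\ge j.\end{cases}
\]
Thus $B_0=0$, and $B_j$ is a direct sum of nilpotent Jordan blocks of size $2^j$. For $j\le s$, the shift $\tB_j$ joins the blocks of $B_{j-1}$ in pairs by links of weight $\delta$. The last shift, $\tB_{s+1}$, has $w_1=\dots=w_{M-1}=1$ and $w_M=\delta$. In all cases,
\begin{equation}\label{eq:close}
\|\tB_j-B_{j-1}\|=\delta,\qquad 1\le j\le s+1 .
\end{equation}

\begin{lemma}[Rescaling]\label{lemma:rescale}
For $1\le j\le s$, there are chains of $4r$ invertible steps from $L(\tB_j)$ to $L(B_j)$ and from $U(B_j)$ to $U(\tB_j)$.
\end{lemma}

\begin{proof}
Divide $\{1,\dots,M\}$ into consecutive intervals of length $2^j$. Let $\Delta$ be the diagonal matrix equal to $\delta$ on the first half of each interval and to $1$ on the second half. For $0\le\theta\le1$, the matrix $B(\theta)=\Delta^\theta\tB_j\Delta^{-\theta}$ is obtained from $\tB_j$ by replacing the weights $\delta$ with $\delta^{1-\theta}$. It is an admissible shift, with $B(0)=\tB_j$ and $B(1)=B_j$.

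On a cell, put $\widehat\Delta=(I\otimes\Delta)\oplus(I\otimes\Delta)$. Conjugation by $\widehat\Delta^\theta$ sends $L(\tB_j)$ to $L(B(\theta))$ and $U(\tB_j)$ to $U(B(\theta))$. By Lemma~\ref{lemma:basic}, these projectors have norm less than $1.01$. Also, $\cond(\widehat\Delta^{1/(4r)})=\omega^{1/r}\le\mu$. Therefore, $4r$ normalized copies of $\widehat\Delta^{1/(4r)}$ give the first chain, and $4r$ normalized copies of its inverse give the second.
\end{proof}

We now assemble these pieces into a chain that returns to its initial projector.

\begin{proposition}\label{prop:closed}
Let $p=10r+6$. On a sum $\cV$ of $4M-2$ cells, there is a chain $T_1,\dots,T_p$ from a projector $\Pi_0$ to itself with the following properties:
\begin{enumerate}[label=(\alph*),nosep]
\item $\Pi_0$ is a direct sum of projectors on the cells, and one of them is $U(\tB_{s+1})$;
\item $T_1=\mu^{-1}I$, and $T_1,\dots,T_{p-1}$ are invertible;
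\item the product $\Phi=T_p\cdots T_1$ satisfies $\Phi^3x=0$ for all $x\in\cN(\Pi_0)$.
\end{enumerate}
\end{proposition}

\begin{proof}
For $1\le j\le s$, take three groups $\mathsf a_j,\mathsf b_j,\mathsf c_j$ of $2^{s-j}$ cells each. Add a group $\mathsf b_0$ of $2^s$ cells and a group $\mathsf c_{s+1}$ of one cell, and let $\mathsf a_{s+1}$ be empty. There are $4M-2$ cells in total, and
\begin{equation}\label{eq:balance}
|\mathsf b_{j-1}|=|\mathsf a_j|+|\mathsf c_j|,\qquad1\le j\le s+1 .
\end{equation}
Table~\ref{tab:chain} lists the projector on each cell at each stage. Its second column defines $\Pi_0$, so (a) holds.

\begin{table}[htbp]
\centering
\caption{Projectors on the cells along the closed chain, for $1\le j\le s$.}
\label{tab:chain}
\begin{tabular}{llllll}
\toprule
Group&Start&After exchange&After rescaling&After projection&Moved to\\
\midrule
$\mathsf a_j$&$U(\tB_j)$&$L(\tB_j)$&$L(B_j)$&$L(B_j)$&$\mathsf b_j$\\
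$\mathsf b_j$&$L(B_j)$&$U(B_j)$&$U(\tB_j)$&$U(\tB_j)$&$\mathsf c_j$\\
$\mathsf c_j$&$U(\tB_j)$&$L(\tB_j)$&$L(\tB_j)$&$U(\tB_j)$&$\mathsf a_j$\\
\midrule
$\mathsf b_0$&$L(B_0)$&$U(B_0)$&$J$&$L(B_0)$&$\mathsf b_0$\\
$\mathsf c_{s+1}$&$U(\tB_{s+1})$&$L(\tB_{s+1})$&$L(\tB_{s+1})$&$U(\tB_{s+1})$&$\mathsf c_{s+1}$\\
\bottomrule
\end{tabular}
\end{table}

The first step is $T_1=\mu^{-1}I$, with $\Pi_1=\Pi_0$. It is followed by three stages.

\emph{Exchange ($6r+4$ steps).} Using \eqref{eq:balance}, match the cells of $\mathsf b_{j-1}$ with those of $\mathsf a_j\cup\mathsf c_j$, for $1\le j\le s+1$. Every cell belongs to exactly one pair, and each pair carries $L(B_{j-1})\oplus U(\tB_j)$. By \eqref{eq:close}, Lemma~\ref{lemma:exchange} applies to all the pairs. Take the direct sum of the resulting chains. Its product maps every cell into itself.

\emph{Rescaling ($4r$ steps).} On the cells of $\mathsf a_j$ and $\mathsf b_j$, $1\le j\le s$, use Lemma~\ref{lemma:rescale}. On the cells of $\mathsf c_j$, $1\le j\le s+1$, use identities. On a cell of $\mathsf b_0$, use the normalization of
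\[
\begin{pmatrix}I&F_{B_0}\\0&I\end{pmatrix},\qquad F_{B_0}=\Lambda^{-1}S\otimes I,
\]
followed by identities. This matrix has bandwidth one and condition number at most $(9/8)^2$, and it conjugates $U(B_0)$ into $J$.

\emph{Projection and permutation (one step).} On a cell of $\mathsf c_j$, $1\le j\le s+1$, apply $J$. For every admissible $B$, we have $JL(B)=J=U(B)J$. The vectors of $\cR(L(B))$ have the form $x=(y,F_By)$, so $\|Jx\|\ge\|x\|/1.01$. Hence $J$ is a step from $L(B)$ to $U(B)$, and it annihilates $\cN(L(B))=\cN(J)$.

On a cell of $\mathsf b_0$, apply $L(B_0)/\|L(B_0)\|$. The matrix $L(B_0)$ has bandwidth one, and $L(B_0)J=L(B_0)=L(B_0)^2$. It annihilates $\cN(J)$ and multiplies the norms of the vectors of $\cR(J)$ by factors in $[1,1.01]$. Hence we obtain a step from $J$ to $L(B_0)$.

On the remaining cells, apply the identity. Within the same step, permute the cells as indicated in the last column of Table~\ref{tab:chain}. This permutation is orthogonal and has bandwidth zero, and it restores the projector $\Pi_0$.

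The chain has length $1+(6r+4)+4r+1=p$ and satisfies (b). Its product $\Phi$ commutes with $\Pi_0$ and maps each cell into a single cell, following the cycles
\[
\mathsf a_j\to\mathsf b_j\to\mathsf c_j\to\mathsf a_j,\qquad \mathsf b_0\to\mathsf b_0,\qquad\mathsf c_{s+1}\to\mathsf c_{s+1}.
\]
Because of the projection, $\Phi$ annihilates every vector of $\cN(\Pi_0)$ that lies in a cell of $\mathsf b_0$ or of some $\mathsf c_j$. Every cell is carried into one of these groups by at most two applications of $\Phi$. Since $\cN(\Pi_0)$ is the sum of its intersections with the cells, (c) follows.
\end{proof}

\subsection{Slow decay of the Drazin inverse}

The inverse of a well-conditioned banded matrix decays rapidly away from the diagonal, at a rate governed by the condition number \cite{Demko_1984}. The next result shows that, for the Drazin inverse, the decay length can be exponential in the index.

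\begin{theorem}\label{theo:hard}
There are absolute constants $c_0,c_1>0$ with the following property. Let $k\ge0$ be an integer, $\kappa\ge2$ and $0<\eps\le10^{-3}$. Then there is a real matrix $A\in\cA(k,\kappa)$, of bandwidth one and size $N\le c_1\kappa^{k+1}\log(1/\eps)$, such that
\[
\|A^\dagger\|\le\kappa,\qquad\|AA^D\|\le1.01 .
\]
Moreover, there are an integer $d\ge2$ and $d$-separated unit vectors $u,v$ such that
\begin{equation}\label{eq:hard}
d\ge c_0\,\kappa^{(k+1)/100}\log(1/\eps),\qquad u^*A^Dv\ge2\eps\kappa .
\end{equation}
\end{theorem}

\begin{proof}
Put $r=\lfloor(k-18)/30\rfloor$. If $k\ge99$, then $r\ge(k-47)/30\ge(k+1)/60$. Since $\mu\ge\kappa^{9/10}$, we obtain
\begin{equation}\label{eq:mur}
\mu^r\ge\kappa^{3(k+1)/200}\qquad\text{for }k\ge99 .
\end{equation}

\emph{Case 1: $k\ge99$ and $\mu^r\ge512$.} Choose the largest $s$ for which $\omega=128\cdot2^s$ satisfies \eqref{eq:r}. Then $s\ge2$ and $\omega>\mu^r/2$. Let $q\ge0$ be the largest integer with $\delta^q\ge130\eps$, and take $\ell=2(q+1)M$.

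Consider the chain of Proposition~\ref{prop:closed}, with projectors $\Pi_0,\dots,\Pi_{p-1}$ and $\Pi_p=\Pi_0$. On the sum of $p$ copies $\cV_0,\dots,\cV_{p-1}$ of $\cV$, define
\[
A=\begin{pmatrix}
0&&&T_p\\
T_1&0&&\\
&\ddots&\ddots&\\
&&T_{p-1}&0
\end{pmatrix},\qquad
\Pi=\Pi_0\oplus\dots\oplus\Pi_{p-1}.
\]
The matrix $A$ is real, has bandwidth one and commutes with $\Pi$. Its nonzero singular values are those of the steps, so $\|A\|\le1$ and $\|A^\dagger\|\le\mu$. By Definition~\ref{def:step}(iii), its restriction to $\cR(\Pi)$ has an inverse of norm at most $\mu$.

For $m\le p-1$, the matrix $T_m\cdots T_1$ is invertible, so it maps $\cN(\Pi_0)$ onto $\cN(\Pi_m)$. Thus every vector of $\cN(\Pi)\cap\cV_m$ has the form $A^mx$, with $x\in\cN(\Pi)\cap\cV_0$. For such a vector, $A^{3p}A^mx=A^m\Phi^3x=0$. Hence $A^{3p}$ vanishes on $\cN(\Pi)$, and \eqref{eq:core} gives
\[
\ind(A)\le3p=30r+18\le k,\qquad\|AA^D\|=\|\Pi\|\le1.01,\qquad\|A^D\|\le1.01\mu=\kappa .
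\]

Since $T_1=\mu^{-1}I$, the block of $A^D$ that maps $\cV_1$ to $\cV_0$ is $\mu\Pi_0$. By Proposition~\ref{prop:closed}(a), it contains $\mu F_{\tB_{s+1}}$ as a submatrix. In the two copies of $\C^\ell\otimes\C^M$ that are the domain and the target of this submatrix, take respectively the unit vectors
\[
v=\frac2{\sqrt M}\sum_{i=1}^{M/4}f_i\otimes e_i,\qquad
u=\frac2{\sqrt M}\sum_{i'=3M/4+1}^{M}f_{i'+1+qM}\otimes e_{i'} .
\]
The differences $i'+1+qM-i$ lie between $(q+\frac12)M$ and $(q+1)M=\ell/2$. Therefore, $u$ and $v$ are $d$-separated, with $d=(q+\frac12)M\ge2$.

All the terms of the series \eqref{eq:F} have nonnegative entries. For $B=\tB_{s+1}$ and $m=i'-i+qM$, we have
\[
(S^{m+1}\otimes B^m)(f_i\otimes e_i)=\delta^q\,f_{i'+1+qM}\otimes e_{i'} .
\]
Summing over the $(M/4)^2$ pairs $(i,i')$ yields
\[
u^*A^Dv\ge\frac\mu\Lambda\cdot\frac4M\cdot\frac{M^2}{16}\,\delta^q=\frac{\mu\,\delta^q}{64}\ge\frac{\kappa\,\delta^q}{65}\ge2\eps\kappa .
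\]

By the choice of $q$, we have $\delta^{q+1}<130\eps\le\eps^{1/4}$, so $q+1\ge\log(1/\eps)/(16\log\omega)$. Using $\log\omega\le3\omega^{1/3}$, we obtain
\[
d\ge\frac{(q+1)M}2\ge\frac{\omega\log(1/\eps)}{4096\log\omega}\ge\frac{\omega^{2/3}\log(1/\eps)}{12288}.
\]
Together with $\omega>\mu^r/2$ and \eqref{eq:mur}, this proves \eqref{eq:hard}. Finally, $M\le\kappa^{k/30}$, $p\le k\le\kappa^{k/2}$ and $q+1\le\log(1/\eps)$. Hence
\[
N=2\ell M(4M-2)p\le16(q+1)M^3p\le16\,\kappa^k\log(1/\eps).
\]

\emph{Case 2: $k<99$ or $\mu^r<512$.} Here $\kappa^{(k+1)/100}\le\max\{\kappa,512\}\le256\kappa$, by \eqref{eq:mur}. It therefore suffices to reach a distance of order $\kappa\log(1/\eps)$, for which a standard non-singular example is enough. Put
\[
\rho=\frac{\kappa-1}{\kappa+1},\qquad h=\Big\lceil\frac\kappa4\Big\rceil,\qquad d=\Big\lfloor\kappa\log_9\frac1{18\eps}\Big\rfloor,\qquad\ell=2(d+2h),
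\]
and let $A=(I-\rho S)/(1+\rho)$ on $\C^\ell$. Then $\|A\|\le1$, and $A^{-1}=(1+\rho)\sum_{m\ge0}\rho^mS^m$ has norm at most $\kappa$.

Let $v$ and $u$ be the normalized indicator vectors of $\{1,\dots,h\}$ and $\{h+d,\dots,2h+d-1\}$. The distances between these sets range from $d$ to $d+2h-2\le d+\kappa/2$. Since $\rho\ge\frac13$ and $\rho^\kappa\ge\frac19$ for $\kappa\ge2$,
\[
u^*A^{-1}v\ge(1+\rho)\,h\,\rho^{d+\kappa/2}\ge\kappa\,9^{-1-d/\kappa}\ge2\eps\kappa .
\]
As $\eps\le10^{-3}$, we have $d\ge2$, and both $d$ and $N=\ell$ are within absolute constant factors of $\kappa\log(1/\eps)$.
\end{proof}

\section{Cost of inverse-free matrix iterative schemes}\label{sec:cost}

\subsection{Convergence analysis for an arbitrary spectrum}

The results of this subsection are the classical consequences of \eqref{eq:Cline}. We include their proofs in order to express the bounds in terms of $k$, $\kappa$ and $\eps$.

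\begin{lemma}\label{lemma:upper}
Let $A\in\cA(k,\kappa)$, $W=A^{2k+1}$ and $K=\kappa^{2k+1}$. For a polynomial $g$, put $\varphi(t)=1-tg(t)$ and $X=A^kW^*g(WW^*)A^k$. Then
\[
\|X-A^D\|\le K\,\|A^D\|\max_{K^{-2}\le t\le1}|\varphi(t)| .
\]
\end{lemma}

\begin{proof}
From $W=W(A^D)^{2k+1}W$, we obtain $W^\dagger=W^\dagger W(A^D)^{2k+1}WW^\dagger$. Hence the nonzero singular values of $W$ lie in $[K^{-1},1]$. The matrix $Z=(A^D)^{k+1}$ satisfies $A^k=ZW=WZ$ and $A^D=ZWZ$. Therefore,
\[
A^D-X=Z\,\varphi(WW^*)\,W\,Z .
\]
The result follows because $\|Z\|^2\le K\|A^D\|$.
\end{proof}

For $\eps\le10^{-3}$, we have $\log(K/\eps)\le K\log(1/\eps)$. Thus $X$ is an $\eps$-approximation whenever
\begin{equation}\label{eq:enough}
0\le\varphi(t)\le(1-t)^m\ \text{ on }[0,1],\qquad m\ge K^3\log(1/\eps).
\end{equation}

\begin{proposition}\label{prop:upper}
Let $A\in\cA(k,\kappa)$ and $0<\eps\le10^{-3}$. Start the iteration \eqref{eq:NS}, or $BR(\beta)$ with $\beta\in[\frac{25}{16},\frac52]$, from
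\[
X_0=A^k(A^{2k+1})^*A^k .
\]
Then $X_n$ is an $\eps$-approximation of $A^D$ for all $n\ge(6k+3)\log_2\kappa+\log_2\log(1/\eps)$.
\end{proposition}

\begin{proof}
Both methods have the form $X_{n+1}=X_n\psi(AX_n)$. Their residual polynomial $\chi(x)=1-(1-x)\psi(1-x)$ is $x^2$ or $\chi_\beta(x)$. For the stated values of $\beta$, the coefficients in \eqref{eq:BR} are nonnegative and add up to one, as observed in \cite{Cordero_2026}. Hence $0\le\chi(x)\le x^2$ on $[0,1]$ in both cases.

Since $A^kAA^k=W$, induction gives $X_n=A^kW^*g_n(WW^*)A^k$, where $g_0=1$ and $g_{n+1}(t)=g_n(t)\psi(tg_n(t))$. The polynomials $\varphi_n=1-tg_n$ satisfy $\varphi_0=1-t$ and $\varphi_{n+1}=\chi(\varphi_n)$. Thus \eqref{eq:enough} holds with $m=2^n$.
\end{proof}

\subsection{Number of matrix products}

\begin{theorem}\label{theo:products}
Let $k\ge0$ be an integer, $\kappa\ge2$ and $0<\eps\le10^{-3}$. Let $m^*$ be the least integer such that, for every $A\in\cA(k,\kappa)$, some inverse-free scheme computes an $\eps$-approximation of $A^D$ with at most $m^*$ products. Then, with absolute constants,
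\[
m^*=\Theta\big((k+1)\log\kappa+\log\log(1/\eps)\big).
\]
More precisely, on the matrix of Theorem~\ref{theo:hard}, every inverse-free scheme needs at least
\[
\frac{k+1}{100}\log_2\kappa+\log_2\log(1/\eps)+\log_2c_0
\]
products to compute an $\eps$-approximation.
\end{theorem}

\begin{proof}
The matrix $X_0$ of Proposition~\ref{prop:upper} costs $O(k+1)$ products, and each iteration costs a bounded number of them. This gives the upper bound.

For the lower bound, let $A,u,v,d$ be as in Theorem~\ref{theo:hard}. By induction, every matrix available after $m$ products has bandwidth at most $2^m$, whatever coefficients have been used. Suppose that $2^m<d$, and let $X$ be such a matrix. Then \eqref{eq:separated} and \eqref{eq:hard} give
\[
\|X-A^D\|\ge|u^*(X-A^D)v|\ge2\eps\kappa>\eps\|A^D\| .
\]
Hence at least $\log_2d$ products are needed, which proves the second statement. Since also $\log_2d\ge1$, the additive constant $\log_2c_0$ can be absorbed in the $\Theta$ estimate.
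\end{proof}

The proof uses only the bandwidth. Therefore, the lower bound remains valid if the scheme may also, at no cost, take Hadamard products, discard entries, and multiply by arbitrary diagonal matrices.

\subsection{Number of matrix-vector products}

We now remove all restrictions on how the algorithm computes, and restrict only its access to $A$. A \emph{matrix-vector algorithm} receives a vector $b$ and chooses query vectors $x$ adaptively, possibly at random. Each query returns $Ax$ and $A^*x$. At the end, the algorithm outputs a vector $\widehat x$.

\begin{theorem}\label{theo:matvec}
Let $k\ge0$ be an integer, $\kappa\ge2$ and $0<\eps\le10^{-3}$. Let $\tau^*$ be the least integer for which some matrix-vector algorithm with at most $\tau^*$ queries achieves
\begin{equation}\label{eq:success}
\|\widehat x-A^Db\|\le\eps\,\|A^D\|\,\|b\|
\end{equation}
with probability at least $\frac12$, for every $A\in\cA(k,\kappa)$ and every $b$. Then
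\[
c_0\,\kappa^{(k+1)/100}\log(1/\eps)\le\tau^*\le\kappa^{7(k+1)}\log(1/\eps).
\]
\end{theorem}

\begin{proof}
For the upper bound, use Lemma~\ref{lemma:upper} with $g(t)=\sum_{i=0}^{m-1}(1-t)^i$ and $m=\lceil K^3\log(1/\eps)\rceil$. Then \eqref{eq:enough} holds, and the number of queries needed to form $Xb$ is at most
\[
(4k+2)m\le(8k+4)\kappa^{6k+3}\log(1/\eps)\le\kappa^{7(k+1)}\log(1/\eps).
\]

For the lower bound, let $A_0\in\C^{N\times N}$, $u$, $v$ and $d$ be given by Theorem~\ref{theo:hard}, and consider an algorithm that makes $\tau<d$ queries. Put $R=8Nd$ and $A_1=A_0\otimes I_R$, and fix a unit vector $z\in\C^R$. We give the algorithm the input
\[
A=VA_1V^*\in\cA(k,\kappa),\qquad b=V(v\otimes z),
\]
where $V$ is a Haar-distributed unitary matrix. We will show that \eqref{eq:success} has probability at most $\frac16$. By conditioning on its random choices, we may assume that the algorithm is deterministic.

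Let $x_1,\dots,x_\tau$ be the queries, let $x_{\tau+1}=\widehat x$, and put $y_t=V^*x_t$. Define
\[
\cE_0=\spn\{v\otimes z\},\qquad\cE_t=\cE_{t-1}+\spn\{y_t,\;A_1y_t,\;A_1^*y_t\}.
\]
We sample $V$ gradually. First we reveal $b$. At query $t$, we reveal $y_t$, and then the answers $VA_1y_t$ and $VA_1^*y_t$. Each disclosure is the image or the preimage under $V$ of a vector determined by the earlier disclosures. Hence, before query $t$, the map $V$ is known on $\cE_{t-1}$, and it is conditionally Haar distributed as an isometry from $\cE_{t-1}^\perp$ onto $(V\cE_{t-1})^\perp$.

It follows that the component of $y_t$ orthogonal to $\cE_{t-1}$ is either zero or has a uniformly distributed direction in $\cE_{t-1}^\perp$. We may generate this direction by projecting a new standard complex Gaussian vector $\xi_t\in\C^N\otimes\C^R$. In this way $\xi_1,\dots,\xi_{\tau+1}$ are independent, and
\begin{equation}\label{eq:gauss}
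y_t\in\cE_{t-1}+\spn\{\xi_t\},\qquad1\le t\le\tau+1 .
\end{equation}

Each $\xi_t$ consists of $N$ Gaussian vectors of $\C^R$. Let $\Gamma$ be the span of all these vectors. It is a uniformly distributed subspace of $\C^R$ of dimension $N(\tau+1)\le R/8$. The space $\C^N\otimes\Gamma$ contains every $\xi_t$ and is invariant under $A_1$ and $A_1^*$.

Let $\cK_t$ be the span of the vectors obtained by applying to $v$ a product of at most $t$ factors $A_0$ or $A_0^*$. By \eqref{eq:gauss} and induction, $\cE_t\subseteq\cK_t\otimes z+\C^N\otimes\Gamma$ for $t\le\tau$. One more use of \eqref{eq:gauss} gives
\[
y_{\tau+1}\in\cK_\tau\otimes z+\C^N\otimes\Gamma .
\]
Since $\tau<d$, equation \eqref{eq:separated} shows that $u\perp\cK_\tau$. Let $z'$ be the orthogonal projection of $z$ onto $\Gamma^\perp$. Then $u\otimes z'$ is orthogonal to $y_{\tau+1}$, and therefore
\[
\|\widehat x-A^Db\|=\|y_{\tau+1}-(A_0^Dv)\otimes z\|\ge|u^*A_0^Dv|\,\|z'\|\ge2\eps\kappa\,\|z'\| .
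\]
Thus \eqref{eq:success} requires $1-\|z'\|^2\ge\frac34$. The expected value of $1-\|z'\|^2$ is $\dim(\Gamma)/R\le\frac18$. By Markov's inequality, the probability of \eqref{eq:success} is at most $\frac16$.

Consequently, there is an input on which the algorithm succeeds with probability less than $\frac12$. Hence $\tau^*\ge d$, and \eqref{eq:hard} completes the proof.
\end{proof}

\section{Matrices with logarithmic dependence on the index}\label{sec:easy}

A large index does not by itself make the Drazin inverse expensive. The following elementary result avoids the power of the condition number by inverting first and taking powers afterwards.

\begin{proposition}\label{prop:easy}
Let $A\in\cA(k,\kappa)$ and $0<\eps\le10^{-3}$. Assume one of the following conditions:
\begin{enumerate}[label=(\roman*),nosep]
\item $AA^D$ is Hermitian;
\item $\operatorname{Re}(x^*Ax)\ge\|x\|^2/\kappa$ for all $x\in\cR(A^k)$.
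\end{enumerate}
Then an inverse-free scheme computes an $\eps$-approximation of $A^D$ with
\[
O\big(\log(k+1)+\log\kappa+\log\log(1/\eps)\big)
\]
products.
\end{proposition}

\begin{proof}
Let $G_n$ be the iterates of \eqref{eq:NS}, started from $G_0=A^*$ in case (i) and from $G_0=I/\kappa$ in case (ii). In both cases $G_0$ commutes with $AA^D$, so all the $G_n$ leave $\cR(A^k)$ invariant. We denote restrictions to this subspace by a subscript $c$. Then $\|A_c^{-1}\|\le\kappa$, and either hypothesis gives $\|I-G_{0,c}A_c\|\le(1-\kappa^{-2})^{1/2}$. Since $I-G_nA=(I-G_0A)^{2^n}$,
\[
\|G_{n,c}-A_c^{-1}\|\le\kappa\theta_n,\qquad\theta_n=\exp(-2^{n-1}\kappa^{-2}).
\]
Put $X=G_n^{k+1}A^k$. From $A^k=A^{k+1}A^D$, we obtain $X-A^D=(G_{n,c}^{k+1}-A_c^{-k-1})A^{k+1}A^D$. If $(k+1)\theta_n\le1$, then
\[
\|X-A^D\|\le\kappa^{k+1}\big((1+\theta_n)^{k+1}-1\big)\|A^D\|\le2(k+1)\kappa^{k+1}\theta_n\|A^D\| .
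\]
It suffices to take the least $n$ with $2^n\ge2\kappa^2\log\big(2(k+1)\kappa^{k+1}/\eps\big)$. The two powers in $X$ cost $O(\log(k+2))$ further products.
\end{proof}

\begin{example}
Take $\kappa=2$ and $\eps=10^{-3}$ in Theorem~\ref{theo:hard}. The nonzero singular values of the resulting matrix lie in $[\frac12,1]$, and so do the moduli of its nonzero eigenvalues. Its Moore--Penrose inverse is obtained to relative error $10^{-3}$ with a number of products independent of $k$. The same accuracy for its Drazin inverse takes $\Omega(k)$ products, although $\|A^D\|\le2$ and $\|AA^D\|\le1.01$. On the other hand, a projector of norm one is Hermitian. Hence, by Proposition~\ref{prop:easy}, replacing $1.01$ with $1$ reduces the cost to $O(\log k)$.
\end{example}

\begin{example}
The lower bound is not explained by sensitivity to perturbations alone. Let $Q$ be the upper triangular nilpotent Jordan block of size $k\ge1$, and for $0\le t\le2^{-k}$ let
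\[
A_t=\begin{pmatrix}\frac12&t\,e_1^T\\0&Q\end{pmatrix},\qquad\text{so that}\qquad
A_t^D=\begin{pmatrix}2&t\sum_{j=1}^{k}2^{j+1}e_j^T\\0&0\end{pmatrix}.
\]
A change of size $2^{-k}$ in $A_t$ changes $A_t^D$ by at least $2$. Nevertheless, all these matrices belong to $\cA(k,4)$ and satisfy condition (ii) of Proposition~\ref{prop:easy}. For fixed $\eps$, a single scheme with $O(\log(k+1))$ products handles all of them.
\end{example}

\section{Conclusions}

For matrices of unrestricted size in $\cA(k,\kappa)$, with $\kappa\ge2$ and $\eps\le10^{-3}$, the worst-case cost of approximating the Drazin inverse by an inverse-free scheme is $\Theta((k+1)\log\kappa+\log\log(1/\eps))$ matrix products. Higher orders of convergence, weight functions, memory and adaptive coefficients can improve this cost only by a constant factor. In particular, a method can have the same order of convergence for the Moore--Penrose and the Drazin inverse, while the ratio between the two worst-case costs is unbounded as the index grows. For $A^Db$, the worst-case number of matrix-vector products is exponential in the index, even with randomization and access to $A^*$.

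Two questions remain open. The first is the exact coefficient of $k\log_2\kappa$, since the value $1/100$ has not been optimized. The second concerns the size $N$. Our matrices have size exponential in $k\log\kappa$, and some growth of $N$ is necessary: $A^D$ is a polynomial in $A$ of degree less than $N$, so $O(\sqrt N)$ products suffice when the coefficients may depend on $A$ \cite{Paterson_1973}. We do not know whether the lower bound already holds for matrices whose size is polynomial in $k\log\kappa$.

\end{document}
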